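# Stationary Prior Distributions for Partitions: How Much of the Uniform Process Can Be Kept?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform process is a prior for partitions that produces about $\sqrt{2\theta n}$ clusters from $n$ observations, with about $\theta$ clusters of each size up to $\sqrt{2n/\theta}$. It is not exchangeable, and it is not even stationary: discarding the first observation changes the prior on the rest. We ask how much of its behaviour a stationary prior can have. Given any sequence $J_n=o(\sqrt n)$, we construct a stationary partition that opens new clusters by exactly the rule of the uniform process, and has on average $(\theta+o(1))j$ clusters of size at most $j$, uniformly for $j\le J_n$. We then prove that no stationary partition has the latter property with $J_n=0.995\sqrt{2n/\theta}$, so the order $\sqrt n$ is the limit. Moreover, under every stationary prior, the size of the cluster containing a random observation differs from its uniform process counterpart by more than $1/100$ in total variation, for infinitely many $n$.

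**Keywords:** Uniform process, Stationarity, Random partitions, Move-to-front rule

## 1 Introduction

A Bayesian clustering model needs a prior distribution for the partition of the observations. The standard choices, the Dirichlet and Pitman-Yor processes, are exchangeable and favour a few large clusters. Dicker and Jensen (2008), and later Wallach *et al.* (2010), studied an alternative in which all existing clusters are equally likely to receive the next observation. For this *uniform process*, first used by Qin *et al.* (2003), they proved that the expected number of clusters is asymptotic to $\sqrt{2\theta n}$. They also conjectured that the expected number of clusters of each fixed size tends to $\theta$, and singled out this flat histogram as the distinctive feature of the process.

No exchangeable partition of the positive integers has such a histogram (see Section 2.2). Related restrictions are given by Lee *et al.* (2013) and Lee and Sang (2022). Priors with small or balanced clusters have therefore given up either consistency across sample sizes (Miller *et al.*, 2015; Betancourt *et al.*, 2022) or exchangeability (Di Benedetto *et al.*, 2021). The uniform process gives up more than exchangeability, since the prior it assigns to a run of consecutive observations depends on when recording began. For data taken from a stream, it is natural to ask that the prior be *stationary*. This raises two questions:

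1. Can a stationary prior have both the number of clusters and the flat histogram of the uniform process?
2. If so, over what range of cluster sizes?

We answer the first question positively. The number of clusters can be given exactly the right law as a process, while the expected cumulative histogram is matched over any range of sizes $o(\sqrt n)$ prescribed in advance (Theorem 3.1). For the second, we show that no stationary prior matches it up to size $0.995\sqrt{2n/\theta}$ (Theorem 4.1).

The closest earlier work is as follows. Pitman and Yakubovich (2017) showed that a stationary partition which is also partially exchangeable is exchangeable, and Gnedin (2026) showed that stationarity alone gives limiting cluster frequencies. Dębowski (2026) bounds the expected numbers of values seen once or twice in a stationary sequence by increments of the expected number of distinct values. The partition of times by the position of a simple random walk on $\mathbb Z$ is stationary, has order $\sqrt n$ clusters, and has two singletons on average (Newman, 1984). Its constants, however, are not those of any uniform process. Our lower bound is also related to the question of which limit laws are possible for sums of stationary positive variables (O'Brien and Vervaat, 1983; Aaronson and Weiss, 2018), the variables here being the gaps within a cluster.

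Section 2 presents the prediction rules. Sections 3 and 4 give the construction and the lower bound, and Section 5 is a short discussion. The longer proofs are in the appendices.

## 2 Prediction Rules and Their Symmetries

Let $\Pi$ be a random partition of $\{1,2,\dots\}$ and let $\Pi_n$ be its restriction to $[n]=\{1,\dots,n\}$. Write $K_n$ for the number of clusters of $\Pi_n$, $N_1,\dots,N_{K_n}$ for their sizes, and $C_{j,n}$ for the number of clusters of size $j$. The cumulative histogram is
$$H_{j,n}=C_{1,n}+\dots+C_{j,n}.$$
Let $V_n$ be the size of the cluster of $\Pi_n$ that contains a uniformly chosen element of $[n]$, so that $\Pr(V_n=j)=jE(C_{j,n})/n$. Throughout, $\theta>0$ is fixed and
$$q_k=\frac{\theta}{\theta+k}\quad(k\ge0),\qquad p_k=q_{k-1}-q_k\quad(k\ge1),\qquad \kappa_n=\sqrt{2\theta n},\qquad b_n=\sqrt{2n/\theta}.$$

### 2.1 Uniform prediction rule

Under the uniform rule (UN), observation $n+1$ joins each existing cluster with probability $1/(K_n+\theta)$, and
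$$\Pr(n+1\text{ opens a new cluster}\mid \Pi_n)=\frac{\theta}{K_n+\theta}.\tag{1}$$
Equation (1) alone determines the law of the process $(K_n)$. Let $t_n=E(q_{K_n})$ be the probability that $n+1$ opens a cluster, with $t_0=1$. Under (1), for each $\varepsilon>0$,
$$\Pr(|K_n-\kappa_n|>\varepsilon\kappa_n)=O(n^{-3/2}),\qquad E(K_n)\sim\kappa_n,\qquad t_n\sim\sqrt{\frac{\theta}{2n}}.\tag{2}$$
The middle statement is Theorem 3.1 of Dicker and Jensen (2008). We also need their conjecture on cluster sizes, in the following form.

**Proposition 2.1.** *For each $\varepsilon\in(0,1)$, $E(C_{j,n}\mid \mathrm{UN})\to\theta$ uniformly in $1\le j\le(1-\varepsilon)b_n$. Consequently, under UN, $V_n/b_n$ converges in distribution to the law with density $2u$ on $[0,1]$.*

Both (2) and Proposition 2.1 follow from standard arguments, given in Appendix C.

### 2.2 Exchangeable and stationary partitions

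If $\Pi$ is exchangeable, deleting a uniformly chosen element of $[n+1]$ gives the familiar identity
$$E(C_{1,n+1})-E(C_{1,n})=\frac{E(C_{1,n+1})-2E(C_{2,n+1})}{n+1}.$$
Since $\sum 1/n$ diverges, finite limits of $E(C_{1,n})$ and $E(C_{2,n})$ must be in the ratio $2:1$. An exchangeable prior therefore cannot have the limit $\theta$ even at the first two sizes.

We call $\Pi$ *stationary* if deleting observation 1 and subtracting one from all other labels leaves its law unchanged. Any $n$ consecutive observations then have the same prior. The uniform process is not stationary, because $n$ and $n+1$ share a cluster with probability $E[1/(K_n+\theta)]$, which decreases in $n$.

### 2.3 Recency prediction rule

Order the clusters of $\Pi_n$ from the most to the least recently used. Let $n+1$ join the $d$-th cluster with probability $p_d$ for $d\le K_n$, and open a new cluster otherwise. This rule satisfies (1). It is the LRU stack model of computer science (Coffman and Denning, 1973; Turner and Strecker, 1977) with a particular depth distribution.

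The rule can be run from i.i.d. depths $D_1,D_2,\dots$ with law $(p_d)$. In an infinite list of items, the item in position $D_n$ receives observation $n$ and moves to the front. This description shows that the partition is stationary.

The height of its histogram is wrong, however. Observation $a$ is a singleton of $\Pi_n$ when it opens a cluster and its item is not used again by time $n$. These events are independent, with probabilities $t_{a-1}$ and $t_{n-a}$ (the second by (11) below). Hence
$$E(C_{1,n})=\sum_{a=1}^n t_{a-1}t_{n-a}\longrightarrow\frac\theta2\int_0^1\frac{dx}{\sqrt{x(1-x)}}=\frac{\pi\theta}{2}.\tag{3}$$

## 3 Asymptotic Behaviour That a Stationary Prior Can Reproduce

The factor $\pi/2$ in (3) can be removed without changing (1) at any sample size.

**Theorem 3.1.** *Let $\theta>0$ and $0\le\ell\le\pi\theta/2$, and let $J_n\ge1$ satisfy $J_n=o(\sqrt n)$. There is a stationary partition with the following properties.*

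*(a) Equation (1) holds for every $n$. In particular, $(K_n)_{n\ge1}$ has exactly the same law as under the uniform process.*

*(b) As $n\to\infty$, $E(C_{j,n})\to\ell$ for every fixed $j$, and*
$$\max_{1\le j\le J_n}\left|\frac{E(H_{j,n})}{j}-\ell\right|\to0 .$$

*(c) For every fixed $j\ge1$, the probability that $n+1$ joins a cluster of size $j$ is asymptotic to $\theta/\kappa_n$.*

Taking $\ell=\theta$ gives a stationary prior that satisfies both the theorem and the conjecture of Dicker and Jensen. In that case (c) says that, on average, each of the $\theta$ clusters of size $j$ attracts the next observation with probability about $1/\kappa_n$. In this averaged sense there is no preference among fixed sizes.

The proof is in Appendix A. The idea is that a small cluster consists of a few observations lying between two long gaps. To lower the histogram, an item that has just ended a long gap must be made less likely to begin another soon. We let each item carry its own hidden randomness, and edit that randomness only when the item receives an observation. The opening of a new cluster is decided entirely by items not yet seen, so the edits do not affect (1). The edits are balanced so that they preserve a product measure, which gives stationarity. This use of an invariant product measure is in the spirit of insensitivity arguments for queues (Kelly, 1979).

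## 4 A Lower Bound for All Stationary Priors

The next theorem assumes only stationarity. It does not require (1), ergodicity, or any particular form of prediction rule. Let
$$\Delta_n(\Pi)=\frac1{2n}\sum_{j}j\,\bigl|E(C_{j,n})-E(C_{j,n}\mid\mathrm{UN})\bigr|$$
be the total variation distance between the laws of $V_n$ under $\Pi$ and under the uniform process.

**Theorem 4.1.** *There are an absolute constant $L$ and an integer $n_0(\theta)$ such that every stationary partition $\Pi$ satisfies the following.*

*(a) For every integer $N\ge n_0(\theta)$,*
$$\max_{N\le n\le LN}\Delta_n(\Pi)>\frac1{100}.$$

*(b) The expected histogram is not flat at height $\theta$ up to size $0.995\,b_n$:*
$$\limsup_{n\to\infty}\ \frac1{\sqrt n}\max_{j\le0.995\,b_n}\bigl|E(H_{j,n})-\theta j\bigr|>0 .$$

*(c) With probability one, there is no $b>0$ for which the measures $n^{-1}\sum_kN_k\,\delta_{N_k/\sqrt n}$ converge weakly to the law with density $2u/b^2$ on $[0,b]$.*

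Part (b) shows that $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$ in Theorem 3.1. Part (c) excludes the limit shape of the uniform process even when $\theta$ is allowed to be random.

The obstruction is a positivity property of the histogram. It is an instance of the classical description of shift-invariant Hilbert space distances (von Neumann and Schoenberg, 1941).

**Lemma 4.2.** *Let $\Pi$ be stationary, let $\omega$ be real, and put $g(n)=\sum_jE(C_{j,n})(1-\cos j\omega)$. Then*
$$\operatorname{Re}\left[\frac{(1-z)^2}{z}\sum_{n\ge1}g(n)z^n\right]\ge0\qquad\text{for }0<|z|<1.\tag{4}$$

*Proof.* For $a\ge1$, define a vector $\xi_a$ with one coordinate for each cluster $B$ of $\Pi$ by
$$\xi_a(B)=e^{i\omega|B\cap[a]|}-e^{i\omega|B\cap[a-1]|}.$$
Only the cluster containing $a$ can have a nonzero coordinate. For $a\le a'$, the number $\operatorname{Re}\langle\xi_{a'},\xi_a\rangle$ equals $|1-e^{i\omega}|^2\cos(\omega|B\cap(a,a']|)$ if $a$ and $a'$ lie in the same cluster $B$, and is zero otherwise. It depends only on the partition of $\{a,\dots,a'\}$.

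By stationarity, $\frac12E\operatorname{Re}\langle\xi_{a'},\xi_a\rangle=c(a'-a)$ for an even, positive definite sequence $c$. The sum $\xi_1+\dots+\xi_n$ telescopes, so
$$g(n)=\tfrac12E\|\xi_1+\dots+\xi_n\|^2=\sum_{|m|<n}(n-|m|)\,c(m).$$
The bracket in (4) is therefore $c(0)+2\sum_{m\ge1}c(m)z^m$. By Herglotz's theorem, $c$ is the Fourier transform of a positive measure on the circle. The real part of the bracket is the Poisson integral of that measure, and so is nonnegative. ∎

To see why this is relevant, note that a flat histogram on $[1,b_n]$ makes $g(n)$ approximately proportional to $\omega b_n-\sin(\omega b_n)$ for small $\omega$. The second term comes from the sharp upper edge of the histogram, and it oscillates too strongly to be compatible with (4). Appendix B makes this precise.

## 5 Discussion

The range of sizes over which a prior can have a flat histogram of height $\theta$ depends on the symmetry required of it. Under exchangeability, flatness fails already at size 2. Under stationarity, it can hold cumulatively over any prescribed range $o(\sqrt n)$, together with the exact rule (1), but it cannot hold up to $0.995\,b_n$. With no symmetry, the uniform process achieves it up to $(1-\varepsilon)b_n$ for every $\varepsilon>0$. Thus the two asymptotic properties that motivated the uniform process do not force a distinguished first observation, but its full limit shape does.

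We do not claim that the constants $0.995$ and $1/100$ are optimal, and we have not decided whether a range $c\sqrt n$ is attainable for some small $c>0$. Theorem 3.1 is an existence result, with a construction that depends on $(J_n)$ and no stated rate of convergence. For applications, the recency rule is much simpler. It is the case $\ell=\pi\theta/2$ of the construction, so it satisfies Theorem 3.1 at that height for every $J_n=o(\sqrt n)$.

## A Proof of Theorem 3.1

Enlarging $J_n$ if necessary, assume $J_n\to\infty$. Put $s=1-2\ell/(\pi\theta)\in[0,1]$. In this appendix $C$ denotes a constant that depends only on $\theta$ and may change from line to line.

### A.1 The construction

Let
$$h_k=\frac{p_k}{1-q_k}=\frac{\theta}{k(\theta+k-1)} .$$
Then $h_1=1$ and $\sum_k h_k<\infty$. Also $1-h_k=(1-q_{k-1})/(1-q_k)$, so
$$\prod_{k>K}(1-h_k)=1-q_K.\tag{5}$$
An *array* is a family $Z=(Z(k,i))_{k,i\ge1}$ of zeros and ones, where $k$ indexes rows. Let $\mu$ be the law under which the entries are independent and $Z(k,i)$ is Bernoulli$(h_k)$.

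The state of the process is an infinite list of items, each carrying an array. At time 0 the arrays are i.i.d. with law $\mu$. Step $n$ has three parts.

1. For each $k$, the item in position $k$ reads the first entry of row $k$ of its array. That entry is deleted and the row shifts left. Let $D_n$ be the largest position at which a one is read.
2. The item in position $D_n$ receives observation $n$ and moves to the front of the list.
3. The array of that item is edited by the Markov kernel $Q_{D_n}$ defined below.

Two observations are in the same cluster when they are received by the same item.

To define the edits, put $\eta_n=\sup_{m\ge n}J_m/\sqrt m$ and $w_d=\eta_d^{-1/4}$. Then $w_d\uparrow\infty$ and $w_d\le d^{1/8}$. Choose $d_0\ge3$ with $w_{d_0}\ge3$ and $q_{d_0-1}\le p_1$. For $d\ge d_0$ let
$$\delta_d=(\log w_d)^{-2/3},\qquad I_d=\{k: d/w_d^2\le k\le d/w_d\},\qquad W_d=\{(k,i):k\in I_d,\ i\le\delta_dk\}.$$
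Note that $I_d\subseteq\{2,\dots,d\}$. Let $B_d$ be the set of arrays that vanish on $W_d$, and let $\beta_d=\mu(B_d)>0$. The kernels are as follows.

* For $d\ge d_0$: if the array lies in $B_d$, then with probability $s$ its entries in $W_d$ are redrawn according to $\mu$.
* For $1<d<d_0$: nothing is changed.
* For $d=1$: at most one index $d'\ge d_0$ is selected, $d'$ having probability $sp_{d'}\beta_{d'}/p_1$, and the entries in $W_{d'}$ are set to zero. These probabilities sum to at most one by the choice of $d_0$.

Writing $\mu|_B$ for the unnormalized restriction of $\mu$ to $B$, we have
$$\mu Q_d=(1+s\beta_d)\mu-s\,\mu|_{B_d}\quad(d\ge d_0),\qquad p_1\,\mu Q_1=p_1\mu+s\sum_{d\ge d_0}p_d\bigl(\mu|_{B_d}-\beta_d\mu\bigr).\tag{6}$$
It follows that
$$\sum_{d\ge1}p_d\,\mu Q_d=\mu,\qquad\text{and}\qquad \mu Q_d\le2\mu\ \text{ for every }d.\tag{7}$$

### A.2 Stationarity and part (a)

Suppose that the arrays are i.i.d. $\mu$ before step $n$. By (5), $D_n$ is well defined and $\Pr(D_n=d)=p_d$. The unread entries form i.i.d. $\mu$ arrays independent of $D_n$. Given $D_n=d$, the list of arrays after the step therefore has law
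$$\mu Q_d\otimes\mu\otimes\mu\otimes\cdots.\tag{8}$$
By (7), its unconditional law is again $\mu^{\otimes\mathbb N}$. The list of arrays is thus a stationary Markov chain, and $(D_n)$ is stationary. The partition of $\{2,3,\dots\}$ is the same function of $(D_2,D_3,\dots)$ as $\Pi$ is of $(D_1,D_2,\dots)$, so $\Pi$ is stationary. When $s=0$ there are no edits, the $D_n$ are i.i.d., and we obtain the recency rule.

After step $n$, the items used so far occupy positions $1,\dots,K_n$. The other items have never been edited, and their unread entries have had no effect on the process. By induction on $n$, their arrays are i.i.d. $\mu$ given all entries read so far, the arrays of the used items, and all edits. Observation $n+1$ opens a cluster exactly when one of these unused items reads a one. By (5), this has conditional probability $q_{K_n}$, which proves (a). In particular, (2) applies.

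### A.3 Following one item

Tag the item in position 1 at time 0. Let $S_0=0$, and let $S_1<S_2<\cdots$ be the times at which it receives observations. Put $\gamma_i=S_i-S_{i-1}$ and $R_i=D_{S_i}$, and let $Z_i$ be its array just after time $S_i$.

**Lemma A.1.** *For every integer $M\ge1$,*
$$\Pr(R_1>M)=q_M,\qquad E(\gamma_1;R_1\le M)\le CM.\tag{9}$$
*If $d\ge d_0$ and $M\ge d/w_d$, then*
$$\Pr(R_1>M,\ Z_0\notin B_d)\le C(\log w_d)^{-1/3}\,q_M.\tag{10}$$
*Moreover, $\beta_d\to0$ as $d\to\infty$.*

*Proof.* Before time $S_1$, all items behind the tagged one are unused. While it is in position $k$, at each step one of them reads a one with probability $q_k$, and the tagged item then moves to position $k+1$. Otherwise it receives the observation if it reads a one itself, and stays in position $k$ if it does not.

Let $G_k$ be the index of the first one in row $k$ of $Z_0$. Let $A_k$ be geometric on $\{1,2,\dots\}$ with parameter $q_k$, independently over $k$ and of $Z_0$. The path of the item up to $S_1$, jointly with $Z_0$, can be generated as follows. On reaching position $k$ it spends $\min(A_k,G_k)$ steps there, and it moves on exactly when $A_k\le G_k$.

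The minimum is geometric with parameter $q_k+(1-q_k)h_k=q_{k-1}$. It is independent of the event $\{A_k\le G_k\}$, which has probability $q_k/q_{k-1}$. Hence $\Pr(R_1>M)=q_M$ and
$$E(\gamma_1\mid R_1=d)=\sum_{k\le d}1/q_{k-1}\le Cd^2.$$
Since $p_d\le C/d^2$, this proves (9).

Next, $Z_0\notin B_d$ means that $G_k\le\delta_dk$ for some $k\in I_d$. We have $\Pr(A_k\le G_k\le\delta_dk)\le\delta_d^2k^2q_kh_k$. By independence over $k$, the left side of (10) is at most
$$q_M\sum_{k\in I_d}\delta_d^2k^2h_kq_{k-1}\le Cq_M\,\delta_d^2\sum_{k\in I_d}\frac1k\le Cq_M\,\delta_d^2\log w_d .$$
Finally,
$$-\log\beta_d\ge\sum_{k\in I_d}(\delta_dk-1)h_k\ge C^{-1}\delta_d\log w_d-C\to\infty.\qquad∎$$

Extend the chain, together with the $D_n$ and the record of edits, to a stationary sequence indexed by $\mathbb Z$. Let $\tau(a)$ be the next time after $a$ at which the item receiving observation $a$ is used. The map $\tau$ is injective, it is almost surely finite by Lemma A.1, and $S_j=\tau^j(0)$.

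We use the standard fact that *the sequence seen from time $S_i$ has the same law as the sequence seen from time 0* (compare Thorisson, 2000). Indeed, for any event $\mathcal E$, stationarity and injectivity give
$$\Pr(\text{the sequence shifted by }S_1\text{ lies in }\mathcal E)=\sum_{m\ge1}\Pr(\tau(-m)=0,\ \mathcal E)\le\Pr(\mathcal E).$$
The same inequality for the complement forces equality, and we iterate. In particular, (9) and (10) hold for every triple $(Z_{i-1},\gamma_i,R_i)$.

Put $u_j(r)=\Pr(S_j>r)$. Since $\Pr(S_j\le r)=\sum_{m=1}^r\Pr(\tau^j(r+1-m)=r+1)$, and these events are disjoint,
$$u_j(r)=\Pr(r+1\text{ is among the first }j\text{ members of its cluster in }\Pi).\tag{11}$$
Thus $u_1(r)=t_r$, and summing (11) gives
$$\sum_{r=0}^{n-1}u_j(r)=E\sum_k\min(N_k,j)=jE(K_n)-\sum_{i<j}E(H_{i,n}).\tag{12}$$
As $u_j$ is nonincreasing, (12) and (2) imply
$$u_j(r)\le \frac{Cj}{\sqrt{r+1}}\qquad(j\ge1,\ r\ge0).\tag{13}$$

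### A.4 A formula for the histogram, and part (c)

Let $u_j^{(d)}(r)$ be the probability that $S_j>r$ when the chain starts from the law (8). By (6) and (7),
$$u_j^{(d)}(r)\le2u_j(r),\qquad u_j^{(d)}(r)=(1-s+s\beta_d)\,u_j(r)+s\Pr(S_j>r,\ Z_0\notin B_d)\quad(d\ge d_0).\tag{14}$$
Counting each cluster at its first member gives
$$E(H_{j,n})=\sum_{a=1}^n\Pr\bigl(D_a>K_{a-1},\ \tau^j(a)>n\bigr).$$
Let $H^*_{j,n}$ be the same sum with $K_{a-1}$ replaced by $\kappa_a$. By (8) and the Markov property,
$$H^*_{j,n}=\sum_{a=1}^n\ \sum_{d>\kappa_a}p_d\,u_j^{(d)}(n-a).\tag{15}$$

**Lemma A.2.** *We have $E(H_{j,n})\le Cj$ for all $j$ and $n$, and $\sup_{j\ge1}|E(H_{j,n})-H^*_{j,n}|/j\to0$ as $n\to\infty$.*

*Proof.* Fix $\varepsilon\in(0,1/2]$ and let $e_a=\Pr(|K_{a-1}-\kappa_a|>\varepsilon\kappa_a)$. By (2), $\sum_a e_a<\infty$. Outside the event defining $e_a$, the conditions $D_a>K_{a-1}$ and $D_a>\kappa_a$ can differ only if $|D_a-\kappa_a|\le\varepsilon\kappa_a$. This has probability at most $C(\varepsilon a^{-1/2}+a^{-1})$. By (13) and the first part of (14),
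$$\frac{|E(H_{j,n})-H^*_{j,n}|}{j}\le\sum_{a=1}^n\min\left(e_a,\frac{C}{\sqrt{n-a+1}}\right)+C\sum_{a=1}^n\frac{\varepsilon a^{-1/2}+a^{-1}}{\sqrt{n-a+1}} .$$
The first sum tends to zero by dominated convergence. The second term is at most $C\varepsilon+o(1)$. Letting $\varepsilon\to0$ proves the limit.

With $\varepsilon=1/2$ the right side is bounded by $C$. Also $H^*_{j,n}\le Cj\sum_a a^{-1/2}(n-a+1)^{-1/2}\le Cj$. Together these prove the first claim. ∎

**Lemma A.3.** *Fix $\varepsilon\in(0,1)$. Then $u_j(r)=(1+o(1))\,j\,t_r$ as $n\to\infty$, uniformly for $j\le J_n$ and $\varepsilon n\le r\le n$.*

*Proof.* By (12) and Lemma A.2, $\sum_{m<r}u_j(m)=j\sum_{m<r}t_m+O(j^2)$ for all $r$. Fix $\lambda\in(0,1)$, and put $r_+=\lceil(1+\lambda)r\rceil$ and $r_-=\lfloor(1-\lambda)r\rfloor$. Both $u_j$ and $t$ are nonincreasing. Averaging over $[r,r_+)$ and over $[r_-,r)$ therefore gives
$$j\,t_{r_+}-\frac{Cj^2}{\lambda r}\le u_j(r)\le j\,t_{r_-}+\frac{Cj^2}{\lambda r}.$$
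Here $j/r=o(t_r)$ uniformly. Apply (2) and let $\lambda\to0$. ∎

By (11), observation $n+1$ joins a cluster of size $j$ with probability $u_{j+1}(n)-u_j(n)$. For fixed $j$, Lemma A.3 shows that this is asymptotic to $t_n\sim\theta/\kappa_n$. This proves (c).

### A.5 The effect of the edits, and part (b)

The next lemma says that an item whose array lies outside $B_d$ is protected against a long gap during its next $J_n$ observations.

**Lemma A.4.** *Fix $\varepsilon\in(0,1)$. Then*
$$\Pr(S_j>r,\ Z_0\notin B_d)=o(j/\sqrt n)$$
*uniformly for $j\le J_n$, $r\ge\varepsilon n$ and $\varepsilon\sqrt n\le d\le\sqrt n/\varepsilon$.*

*Proof.* Fix $\lambda>0$, and put $M=\lceil\lambda\sqrt n\rceil$ and $k_0=\lceil d/w_d^2\rceil$. For large $n$ we have $d_0\le d\le n$ and $M\ge d/w_d$. Since $\eta_d\ge\eta_n$, we have $k_0\ge\varepsilon\sqrt{n\eta_n}$. Therefore
$$J_n\,q_{k_0-1}\le CJ_n/k_0\le C\sqrt{\eta_n}/\varepsilon\to0.\tag{16}$$

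Call a time $a$ *disturbing* if $D_a\ge k_0$, or if $D_a=1$ and the edit selects an index $d'\ge k_0$. Suppose that $S_m$ is not disturbing. Between times $S_{m-1}$ and $S_m$ the tagged item has then read only rows $k\le R_m<k_0$. The edit at time $S_m$ also affects only rows $k<k_0$, because $I_{d'}\subseteq[d']$. So $Z_m$ and $Z_{m-1}$ agree on $W_d$.

Consider the law of the arrays at time 0, restricted to the event that time 0 is disturbing. By (7) and (8), the case $D_0\ge k_0$ contributes at most $2q_{k_0-1}\mu^{\otimes\mathbb N}$. The other case contributes
$$\sum_{d'\ge\max(k_0,d_0)}s\,p_{d'}\;\mu|_{B_{d'}}\otimes\mu\otimes\mu\otimes\cdots\ \le\ q_{k_0-1}\,\mu^{\otimes\mathbb N}.$$
Shifting to time $S_m$ and using the Markov property, we obtain for $1\le m<i$
$$\Pr(S_m\text{ is disturbing},\ R_i>M)=\Pr(0\text{ is disturbing},\ R_{i-m}>M)\le3q_{k_0-1}\,q_M .$$

If $Z_0\notin B_d$, then either $Z_{i-1}\notin B_d$ or one of $S_1,\dots,S_{i-1}$ is disturbing. By (10) and (16), uniformly for $i\le J_n$,
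$$\Pr(R_i>M,\ Z_0\notin B_d)\le\bigl(C(\log w_d)^{-1/3}+3J_nq_{k_0-1}\bigr)q_M=o(q_M).$$
On the other hand, Markov's inequality and (9) give
$$\Pr(S_j>r,\ R_1,\dots,R_j\le M)\le CjM/r.$$
Adding these bounds,
$$\Pr(S_j>r,\ Z_0\notin B_d)\le\frac{j}{\sqrt n}\left(o(1)+\frac{C\lambda}{\varepsilon}\right).$$
Since $\lambda$ is arbitrary, the lemma follows. ∎

Now fix $0<\varepsilon<\min(1/2,2\theta)$ and consider the sum (15). By (13) and (14), the terms with $a<\varepsilon n$, with $a>(1-\varepsilon)n$, or with $d>\sqrt n/\varepsilon$ contribute at most $(C\sqrt\varepsilon+o(1))j$ in total.

In the remaining terms, $n-a\ge\varepsilon n$ and $d>\kappa_a\ge\varepsilon\sqrt n$. For these terms, (14), Lemmas A.3 and A.4, and $\beta_d\to0$ give
$$u_j^{(d)}(n-a)=(1-s)\,j\,t_{n-a}+o(j/\sqrt n)$$
uniformly for $j\le J_n$. We have $\Pr(D_a>\kappa_a)\sim\sqrt{\theta/(2a)}$, so the error terms sum to $o(j)$. Extending the sum of the main terms to the excluded ranges adds at most $(C\sqrt\varepsilon+o(1))j$. Hence
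$$\frac{H^*_{j,n}}{j}=(1-s)\sum_{a=1}^n\Pr(D_a>\kappa_a)\,t_{n-a}+O(\sqrt\varepsilon)+o(1).$$
As in (3), the sum converges to $\pi\theta/2$, and $(1-s)\pi\theta/2=\ell$. Letting $\varepsilon\to0$ and applying Lemma A.2 proves the uniform statement in (b). The statement for fixed $j$ follows from $C_{j,n}=H_{j,n}-H_{j-1,n}$. ∎

## B Proof of Theorem 4.1

Let $\rho=1.68+1.64i$, so that $\rho^2=0.1328+5.5104i$ and $|\rho|^2=5.512$. Define a continuous function on $[0,\infty)$ by $\varphi(0)=0$ and
$$\varphi(u)=\operatorname{Re}\left[2\rho u\,e^{-\rho^2u^2}+\frac{1-e^{-\rho^2u^2}}{\rho u}\right].$$
We need two numerical facts:
$$\sup_u|\varphi(u)|\le6.53,\qquad\int_0^12u\,\varphi(u)\,du<-0.136.\tag{17}$$

For the first, put $v=|\rho|u$. Then $|\varphi(u)|\le2ve^{-0.1328u^2}+\min(v,2/v)$. If $v\le2$, this is at most $4+\sqrt2$. If $v\ge2$, it is at most $2|\rho|(2e\cdot0.1328)^{-1/2}+1<6.53$.

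For the second, $u\varphi(u)$ is the derivative of $\operatorname{Re}[u(1-e^{-\rho^2u^2})/\rho]$. To five decimals, $e^{-\rho^2}=0.62693+0.61131i$. The integral is therefore
$$2\operatorname{Re}\frac{1-e^{-\rho^2}}{\rho}=-0.1363\ldots$$

Write $U_n=V_n/b_n$.

**Lemma B.1.** *There is an absolute constant $c_0$ such that, for every stationary partition and all integers $1\le N<N'$,*
$$\sum_{N\le n<N'}\frac{E\varphi(U_n)}{n}\ge-c_0 .$$

*Proof.* All constants in this proof are absolute. Let $\alpha=1/(4\rho^2)$, which has positive real part, and let $\chi(y)=(1-\cos y)/y$, which lies in $[0,1]$ for $y>0$. For real $x\ge1$, apply Lemma 4.2 with $z=e^{-\alpha/x}$ and $\omega=\sqrt{\theta/(2x)}$. We have
$$g(n)=n\omega\,E\chi\bigl(U_n\sqrt{n/x}\bigr),\qquad\frac{(1-z)^2}{z}=\frac{\alpha^2}{x^2}+O(x^{-4}),\qquad\sum_nn|z|^n=O(x^2).$$
After division by $\omega$, inequality (4) gives
$$\sum_{n\ge1}\frac1n\,EF(n/x,U_n)\ge-\frac{c_1}{x^2},\qquad\text{where }F(y,u)=\operatorname{Re}\bigl[\alpha^2y^2e^{-\alpha y}\bigr]\chi(u\sqrt y).$$
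Note that $|F(y,u)|\le\bar F(y):=|\alpha|^2y^2e^{-y\operatorname{Re}\alpha}$, which justifies the interchanges below. Integrating against $dx/x$ over $[N,N']$ and substituting $y=n/x$ gives
$$\int_0^\infty\ \sum_{Ny\le n<N'y}\frac1n\,EF(y,U_n)\,\frac{dy}{y}\ge-c_1 .$$

The sum of $1/n$ over the positive integers between $N$ and $Ny$ is at most $1+|\log y|$, and likewise for $N'$. Replacing the range of summation by $N\le n<N'$ therefore changes the left side by at most
$$2\int_0^\infty\bar F(y)\,(1+|\log y|)\,\frac{dy}y<\infty.$$

It remains to show that $\int_0^\infty F(y,u)\,dy/y=\frac{\sqrt\pi}4\varphi(u)$. Differentiating the Gaussian integral
$$\int_0^\infty y^{-1/2}e^{-\alpha y}\cos(u\sqrt y)\,dy=\sqrt{\pi/\alpha}\;e^{-u^2/(4\alpha)}$$
with respect to $\alpha$ gives
$$\frac{\alpha^2}{u}\int_0^\infty\sqrt y\,e^{-\alpha y}\bigl(1-\cos(u\sqrt y)\bigr)\,dy=\sqrt\pi\left[\frac{\sqrt\alpha}{2u}\bigl(1-e^{-u^2/(4\alpha)}\bigr)+\frac{u}{4\sqrt\alpha}\,e^{-u^2/(4\alpha)}\right].$$
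Substitute $\sqrt\alpha=1/(2\rho)$ and take real parts. ∎

Since the harmonic series diverges, every stationary partition satisfies
$$\limsup_{n\to\infty} E\varphi(U_n)\ge0.\tag{18}$$

*Proof of (a).* By Proposition 2.1 and (17), there is an $n_0(\theta)$ such that $E(\varphi(U_n)\mid\mathrm{UN})\le-0.136$ for $n\ge n_0(\theta)$. If also $\Delta_n(\Pi)\le1/100$, then under $\Pi$
$$E\varphi(U_n)\le-0.136+\frac{2\cdot6.53}{100}<-0.005 .$$
If this held for all $N\le n\le LN$, Lemma B.1 would give $0.005\log L\le c_0$. So any integer $L>e^{200c_0}$ has the required property.

*Proof of (b).* Put $u_0=0.995$ and suppose that the limsup is zero. Then the measures $(\theta b_n)^{-1}\sum_{j\le u_0b_n}E(C_{j,n})\,\delta_{j/b_n}$ converge weakly to Lebesgue measure on $[0,u_0]$. Since $n=\theta b_n^2/2$, it follows that
$$E(\varphi(U_n);U_n\le u_0)\to\int_0^{u_0}2u\,\varphi(u)\,du,\qquad\Pr(U_n>u_0)\to1-u_0^2<\frac1{100}.$$
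By (17), $\limsup_n E\varphi(U_n)\le-0.136+2\cdot6.53\,(1-u_0^2)<0$. This contradicts (18).

*Proof of (c).* By continuity, there is an open interval $I$ containing 1 such that $\int_0^12u\,\varphi(cu)\,du<-0.1$ for all $c\in I$. Suppose that the convergence in (c) occurs with positive probability. Then for some rational $\theta'>0$, the event $\mathcal A$ that it occurs with $b\sqrt{\theta'/2}\in I$ has positive probability.

Deleting the first observation changes one cluster size by one, so it does not affect $\mathcal A$. The law of $\Pi$ given $\mathcal A$ is therefore stationary. Under this law, with $U_n$ defined using $\theta'$, bounded convergence gives $\lim_n E\varphi(U_n)\le-0.1$. This contradicts (18). ∎

## C Results for the Uniform Prediction Rule

*Proof of (2).* We follow the waiting time argument of Dicker and Jensen (2008), with a higher moment. Under (1), the time $T_k$ at which the $k$-th cluster opens is a sum of independent geometric variables with means $1/q_0,\dots,1/q_{k-1}$. Thus $E(T_k)\sim k^2/(2\theta)$.

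In the expansion of $E(T_k-ET_k)^6$, only $O(k^3)$ terms are nonzero, and each is $O(k^6)$. Since $\{K_n\ge k\}=\{T_k\le n\}$, Markov's inequality at integers $k$ near $(1\pm\varepsilon)\kappa_n$ gives a deviation probability of $O(n^{9/2}/n^6)=O(n^{-3/2})$. The other two statements follow because $K_n\le n$ and $q_{K_n}\le1$. ∎

*Proof of Proposition 2.1.* We use a continuous-time embedding in the manner of Athreya and Karlin (1968). Clusters of size one arrive at rate $\theta$, and each cluster gains members at rate 1. The jump chain is the uniform process.

At time $x$, the numbers $C_j(x)$ of clusters of size $j$ are independent Poisson variables with means $\theta\Pr(\Gamma_j\le x)$, where $\Gamma_j$ is an independent Gamma$(j,1)$ variable. Put $K(x)=\sum_jC_j(x)$ and $N(x)=\sum_jjC_j(x)$, and let $\sigma_n$ be the time of the $n$-th observation. Given the past, the holding time after $\sigma_n$ has mean $1/(\theta+K_n)$. The identity $E[Yf(Y)]=E(Y)\,E[f(Y+1)]$ for Poisson $Y$ then gives
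$$\begin{aligned}E(C_{j,n}\mid\mathrm{UN})&=\int_0^\infty E\bigl[C_j(x)(\theta+K(x));\,N(x)=n\bigr]\,dx\\&=\theta\int_0^\infty\Pr(\Gamma_j\le x)\,E\bigl[\theta+K(x)+1;\,N(x)=n-j\bigr]\,dx.\end{aligned}$$
Since $N(x)=n-j$ exactly on $[\sigma_{n-j},\sigma_{n-j+1})$, it follows that
$$\theta\Pr(\Gamma_j\le\sigma_{n-j})\le E(C_{j,n}\mid\mathrm{UN})\le\theta+t_{n-j}.$$

We have $K(x)/x\to\theta$ almost surely and $K(\sigma_n)=K_n$, so (2) gives $\sigma_n/b_n\to1$ in probability. Both bounds therefore tend to $\theta$ uniformly for $j\le(1-\varepsilon)b_n$. Finally, for $0<u<1$,
$$\Pr(V_n\le ub_n)\sim\frac\theta n\sum_{j\le ub_n}j\to u^2.\qquad∎$$
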